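# Counting local saddle points and their values for polynomials in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many local saddle points of a real polynomial $f(x,y)$ in two scalar variables can share one value, and how many different values they can take. For degree at most $d$, the largest number of strict local saddle points with a common value is $d^2/3+O(d)$. Moreover, any list of $d^2/3-O(d)$ real numbers, with or without repetitions, can be prescribed as values at distinct strict local saddle points. The largest number of different local saddle point values is $d^2/2+O(d)$, with no strictness assumption. Both lower bounds are given by points that satisfy the second-order sufficient condition.

**Keywords** Local saddle point · Polynomial optimization · Real plane curve · Patchworking

**Mathematics Subject Classification** 90C47 · 90C23 · 14P25 · 14H50

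## 1 Introduction

Let $f(x,y)$ be a real polynomial, viewed as the payoff of a zero-sum game in which one player minimizes over $x$ and the other maximizes over $y$. Throughout, $x$ and $y$ are scalar variables. Local saddle points, in the sense of [1, 13], are the local equilibria of this game.

**Definition 1.1** A point $(a,b)\in\mathbb R^2$ is a *local saddle point* of $f$ if
$$f(a,y)\leqslant f(a,b)\leqslant f(x,b)$$
for all $x$ near $a$ and all $y$ near $b$. The number $f(a,b)$ is then a *local saddle point value*. The point is *strict* if both inequalities are strict for all such $x\neq a$ and $y\ne b$. It is *regular* if $\nabla f=0$ and $f_{xx}>0>f_{yy}$ at $(a,b)$.

Zhao and Zhou [13] showed that a polynomial has finitely many local saddle point values. Building on Nie's hierarchy of local minimums [8], they proposed an algorithm that goes through these values in increasing order and collects the local saddle points at each of them. Its output is a table with one row for each value. This suggests a question:

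*For polynomials of degree $d$, how long can a row of this table be, and how many rows can there be?*

Let $\mu(d)$ be the largest number of strict local saddle points with a common value, and let $\nu(d)$ be the largest number of local saddle point values, over all $f$ with $\deg(f)\leqslant d$. Some restriction such as strictness is needed for $\mu(d)$, since $f=x^2$ has a line of local saddle points.

Related counts have been studied before. Nie, Yang and Zhou [9] bounded the number of iterations of their saddle point algorithm by a number of complex solutions, and noted that the bound is not sharp. Durfee, Kronenfeld, Munson, Roy and Westby [6] showed that a polynomial with nondegenerate critical points has at most $\binom d2$ critical points of Morse index one. A product of $d$ generic affine functions attains this number on a single level. Shustin [10, 11] extended Viro's patchworking [12] to produce polynomials with prescribed numbers of critical points of each index, and curves with prescribed nodes; see also [7]. For minimizers on one level, Brugallé, Degtyarev, Itenberg and Mangolte [4] studied curves with finitely many real points.

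These works do not control the signs of $f_{xx}$ and $f_{yy}$ at a critical point of index one, and those signs decide whether it is a local saddle point. Separable polynomials give $\lfloor d/2\rfloor^2$ local saddle points (Example 5.1). To our knowledge, earlier work therefore leaves both leading constants anywhere between $1/4$ and $1/2$, even for regular points.

In this paper, we determine both constants, and they are different. For $d\geqslant 7$, we prove
$$\frac{(d-4)(d-6)}3\leqslant\mu(d)\leqslant\frac{d(2d-1)}6,\qquad \binom{d-2}2\leqslant \nu(d)\leqslant\binom d2. \tag{1.1}$$
The first pair of inequalities is the main result. Its upper bound comes from orienting the level curve so that strict local saddle points become sources. Its lower bound comes from a patchworking in which about half of the points have $f_{xx}=f_{yy}=0$ in the limit, and get the correct signs only from the neighbouring pieces.

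The paper is arranged as follows. Section 2 collects the tools. Section 3 contains the constructions, and Sect. 4 proves (1.1). Examples are given in Sect. 5, and Sect. 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

Subscripts $x$ and $y$ denote partial derivatives. A critical point is *nondegenerate* if its Hessian matrix is invertible. A regular local saddle point is strict and nondegenerate. A *zero saddle* of a smooth function is a regular local saddle point with value $0$. Zero saddles are preserved by invertible changes of each variable separately, and by multiplication with a positive smooth function.

For polynomials $g,h$, the intersection multiplicity of the complex curves $g=0$ and $h=0$ at $p$ is written $(g\cdot h)_p$.

### 2.2 Real plane curves and indices

We use the following standard facts; see [3] for the real ones. If $g,h$ are coprime, Bézout's theorem gives
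$$\sum_p(g\cdot h)_p\leqslant\deg(g)\deg(h).$$
Each term is at least the product of the multiplicities of the two curves at $p$. Near a real point of multiplicity $m$, the real zero set of a squarefree polynomial consists of that point and an even number, at most $2m$, of half-branches. Each half-branch meets every sufficiently small circle around the point exactly once.

The *index* of a planar vector field at an isolated zero is its winding number on a small circle. If $p$ is an isolated critical point of a polynomial $f$, and the curve $f=f(p)$ has $2r$ half-branches at $p$, then the index of $\nabla f$ at $p$ is $1-r$. See [2] and [5, Sect. 5].

### 2.3 Perturbation of critical points

In a smooth family of functions, a nondegenerate critical point persists and moves smoothly. The derivative of its critical value with respect to a parameter is the derivative of the function with respect to that parameter, evaluated at the point. A regular local saddle point stays regular under small perturbations.

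**Lemma 2.1** *Let $F_t=G(x)H(y)+tK(x,y)+O(t^2)$ be a smooth family, and let $a,b$ be simple zeros of $G,H$, respectively. For small $t$, the function $F_t$ has a nondegenerate critical point $p_t$ near $(a,b)$. At $p_t$, we have $F_t=tK+O(t^2)$ and*
$$(F_t)_{xx}=t\Big(K_{xx}-\frac{G''}{G'}K_x\Big)+O(t^2),\qquad (F_t)_{yy}=t\Big(K_{yy}-\frac{H''}{H'}K_y\Big)+O(t^2),$$
*where the right-hand sides are evaluated at $(a,b)$.*

**Proof** The Hessian of $GH$ at $(a,b)$ has zero diagonal and off-diagonal entry $G'H'\neq0$. So $p_t=(a,b)+t(\xi,\eta)+O(t^2)$ exists, and its value is as stated. The equation $(F_t)_x=0$ gives $G'H'\eta+K_x=0$. Substituting this into
$$(F_t)_{xx}(p_t)=t(G''H'\eta+K_{xx})+O(t^2)$$
gives the first formula. The second is symmetric. □

## 3 Construction of local saddle points

Sections 3.1–3.3 construct a polynomial with many zero saddles. Section 3.4 gives a separate construction for many values.

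### 3.1 Three Laurent polynomials

Put $\alpha(z):=z-1/z$ and $\beta(z):=z+1/z$. Fix $v:=3$, and let $u\geqslant1$ be a parameter. Define
$$G:=x-\alpha(u)-\frac1x,\qquad H:=y-\alpha(v)-\frac1y,$$
$$U:=1+\frac{x}{2u}-\frac yv+\frac{xy}{uv},\qquad V:=1+2ux+vy+uvxy,$$
and
$$Q_0:=GH,\qquad Q_1:=-\frac{UV}{xy},\qquad Q_2(x,y):=Q_1(1/x,1/y).$$
Extend this to all $r\in\mathbb Z$ by $Q_{r+3}(x,y):=Q_r(-x,-y)$. We write $Q_r(x,y;u)$ when the parameter matters.

The roots of $G$ are $u,-1/u$, and those of $H$ are $v,-1/v$. Thus $Q_0$ has four nondegenerate critical points with value $0$, which form a $2\times2$ grid.

**Lemma 3.1** *If $3\nmid r$, then $Q_r$ has two zero saddles in $(\mathbb R\setminus\{0\})^2$ with different $y$-coordinates.*

**Proof** It suffices to treat $Q_1$. Let
$$\Phi(y):=u^2(1-y/v)(2+vy)-(1+vy)(1/2+y/v).$$
If $\Phi(y)=0$ and $2+vy\ne0$, then both $U$ and $V$ vanish at $(x,y)$, where
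$$x=-\frac{1+vy}{u(2+vy)}.$$
We have $\Phi(0)>0>\Phi(3)$ and $\Phi(-2/3)>0>\Phi(-3/2)$. This gives two common zeros, one with $y\in(0,3)$ and one with $y\in(-3/2,-2/3)$. Both have $x<0$.

At a common zero, $Q_1$ and $\nabla Q_1$ vanish, and
$$(Q_1)_{xx}=-\frac{2U_xV_x}{xy},\qquad (Q_1)_{yy}=-\frac{2U_yV_y}{xy}.$$
At both points, $U_x=(1/2+y/v)/u$ is positive and $V_x=u(2+vy)$ has the sign of $y$. Hence $(Q_1)_{xx}>0$. Finally, the identities
$$U_xU_y=\frac{U}{uv}-\frac3{2uv},\qquad V_xV_y=uvV+uv$$
show that $(Q_1)_{xx}(Q_1)_{yy}<0$ there. □

We display coefficients as matrices, with columns indexed by $x^{-1},1,x$ from left to right, and rows by $y,1,y^{-1}$ from top to bottom. With $C:=-\beta(uv)-\frac v{2u}+\frac{2u}v$, expansion gives
$$Q_0:\begin{bmatrix}-1&-\alpha(u)&1\\ \alpha(v)&\alpha(u)\alpha(v)&-\alpha(v)\\ 1&\alpha(u)&-1\end{bmatrix},\qquad
Q_1:\begin{bmatrix}1&\alpha(u)&-1\\ -\alpha(v)&C&-\beta(v/2)\\ -1&-\beta(2u)&-1\end{bmatrix},$$
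$$Q_2:\begin{bmatrix}-1&-\beta(2u)&-1\\ -\beta(v/2)&C&-\alpha(v)\\ -1&\alpha(u)&1\end{bmatrix},\qquad
Q_3:\begin{bmatrix}-1&\alpha(u)&1\\ -\alpha(v)&\alpha(u)\alpha(v)&\alpha(v)\\ 1&-\alpha(u)&-1\end{bmatrix}.$$
These matrices show that the following holds for $r=0,1,2$, and hence for all $r$:

(M1) The right column of $Q_r$ equals the left column of $Q_{r+1}$, and does not depend on $u$.

(M2) For the same $u$, the bottom row of $Q_r$ equals the top row of $Q_{r+1}$.

We also need the middle column and the middle row of $Q_1$, namely
$$A_u(y):=\alpha(u)y+C-\frac{\beta(2u)}y,\qquad B_u(x):=-\frac{\alpha(v)}x+C-\beta(v/2)x.$$
Direct substitution gives
$$\begin{aligned}A_u(v)&=-\frac{3}{2u}\,\beta(v),& A_u(-1/v)&=u\,\beta(v),\\ B_u(u)&=-\frac{3v}2\,\beta(u),& B_u(-1/u)&=\frac1v\,\beta(u).\end{aligned}\tag{3.1}$$

### 3.2 Patchworking

We glue the $Q_r$ by Viro's method [12], and keep their nodes by Shustin's implicit function argument [11]. We give the argument in full because the first-order terms will be needed.

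Let $d\geqslant7$, and put
$$L:=\lfloor (d-3)/2\rfloor,\qquad \mathcal B:=\{(I,J)\in\mathbb Z^2\mid I,J\geqslant1,\ I+J\leqslant L\}.$$
Pairs $(I,J)\in\mathbb Z^2$ are called *blocks*. Choose $r_0\in\{0,1,2\}$ such that $3\mid I-J+r_0$ for at least one third of the $\binom L2$ blocks in $\mathcal B$. The blocks with this divisibility property are called *grid blocks*.

Let $u_I:=2^{I^2}$, so that
$$u_{I-1}u_{I+1}=4u_I^2.\tag{3.2}$$
By (M1) and (M2), there is an array $(c_{ij})_{i,j\in\mathbb Z}$ such that, for all $I,J$,
$$Q^{IJ}:=Q_{I-J+r_0}(x,y;u_I)=\sum_{|k|,|l|\leqslant1}c_{2I+k,\,2J+l}\,x^ky^l .$$
For each grid block in $\mathcal B$, we *mark* the four grid points of $Q^{IJ}$. For each other block in $\mathcal B$, we mark the two points of Lemma 3.1. Counted block by block, the number of marked points is
$$s\geqslant\Big(2+\frac23\Big)\binom L2=\frac43L(L-1).\tag{3.3}$$

Next we introduce $s$ unknown corrections $\sigma_{ij}$. A grid block $(I,J)\in\mathcal B$ owns the four unknowns $\sigma_{2I+k,2J+l}$ with $k,l\in\{0,1\}$. Any other block in $\mathcal B$ owns the two with $k=0$ and $l\in\{0,1\}$. All remaining $\sigma_{ij}$ are zero. With $\omega(i):=\lfloor i^2/4\rfloor$, define
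$$f_{t,\sigma}:=\sum_{i,j\geqslant0,\ i+j\leqslant d}(c_{ij}+\sigma_{ij})\,t^{\omega(i)+\omega(j)}x^iy^j.$$
Since $\omega(2I+k)=I^2+Ik+\omega(k)$, for $t>0$ we have
$$f_{t,\sigma}(t^{-I}x,t^{-J}y)=t^{-I^2-J^2}x^{2I}y^{2J}\,F^{IJ}_{t,\sigma}(x,y),\tag{3.4}$$
where
$$F^{IJ}_{t,\sigma}:=\sum_{k,l}(c+\sigma)_{2I+k,\,2J+l}\;t^{\omega(k)+\omega(l)}x^ky^l.$$
This sum runs over the indices present in $f_{t,\sigma}$, and it is a polynomial in $t$. For $(I,J)\in\mathcal B$, it includes every $(k,l)$ with $\omega(k)+\omega(l)\leqslant1$, because $I,J\geqslant 1$ and $2L+3\leqslant d$. In particular, $F^{IJ}_{0,0}=Q^{IJ}$. Note that the factor in front of $F^{IJ}_{t,\sigma}$ in (3.4) is positive for $xy\neq0$.

Each marked point $p$ of a block $(I,J)$ continues to a critical point of $F^{IJ}_{t,\sigma}$ for small $(t,\sigma)$. Let $\Psi_p(t,\sigma)$ be its critical value. This defines a smooth map $\Psi$ into $\mathbb R^s$ with $\Psi(0,0)=0$.

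**Lemma 3.2** *The matrix $\partial\Psi/\partial\sigma$ is invertible at $(0,0)$. Consequently, there is a smooth curve $\sigma(t)$ with $\sigma(0)=0$ and $\Psi(t,\sigma(t))=0$ for small $t$.*

**Proof** Let $p$ belong to the block $(I,J)$. At $(0,0)$, the derivative of $\Psi_p$ with respect to $\sigma_{2I+k,2J+l}$ is the value of $x^ky^l$ at $p$ if $|k|,|l|\leqslant1$, and zero otherwise. So an unknown owned by $(I',J')$ contributes only if $I-I'$ and $J-J'$ lie in $\{0,1\}$. Ordering the blocks by $I+J$ makes the matrix block triangular.

Each diagonal block evaluates either $1,x,y,xy$ on a $2\times2$ grid, or $1,y$ at two points with different $y$-coordinates. Both are invertible. The implicit function theorem gives $\sigma(t)$. □

### 3.3 Second-order conditions

**Proposition 3.3** *For all small $t>0$, the marked points give $s$ distinct zero saddles of $f_{t,\sigma(t)}$.*

**Proof** By (3.4), a marked point $(a,b)$ of the block $(I,J)$ gives a critical point of $f_{t,\sigma(t)}$ with value $0$, located at
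$$\big(t^{-I}(a+O(t)),\ t^{-J}(b+O(t))\big).$$
Since $ab\ne0$, these points are distinct for small $t$. It remains to check the signs of the second derivatives of $F_t:=F^{IJ}_{t,\sigma(t)}$. For blocks that are not grid blocks, they follow from Lemma 3.1 by continuity.

Let $(I,J)$ be a grid block, and write $u=u_I$ and $u_\pm=u_{I\pm1}$. Replacing $(x,y)$ by $(-x,-y)$ in all blocks if necessary, we may assume $Q^{IJ}=Q_0=GH$. The right and lower neighbours then carry $Q_1(x,y)$, with parameters $u_+$ and $u$. The left and upper neighbours carry $Q_{-1}(x,y)=Q_1(-1/x,-1/y)$, with parameters $u_-$ and $u$. Hence $F_t=GH+tK+O(t^2)$, with
$$K=A_{u_+}(y)\,x^2+A_{u_-}(-1/y)\,x^{-2}+B_u(-1/x)\,y^2+B_u(x)\,y^{-2}+R.$$
Here $R$ comes from $\sigma'(0)$, and involves only monomials $x^ky^l$ with $|k|,|l|\leqslant1$.

Let $a\in\{u,-1/u\}$ and $b\in\{v,-1/v\}$. The four critical values vanish identically in $t$, so $K$ vanishes at all four grid points by Lemma 2.1. Thus $K(x,b)$ is divisible by $G$. Comparing the coefficients of $x^{\pm2}$ gives
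$$K(x,b)=G(x)\Big(A_{u_+}(b)\,x+\lambda-\frac{A_{u_-}(-1/b)}x\Big)$$
for some constant $\lambda$. Therefore, at $(a,b)$,
$$K_{xx}-\frac{G''}{G'}K_x=2G'(a)\Big(A_{u_+}(b)+\frac{A_{u_-}(-1/b)}{a^2}\Big).\tag{3.5}$$
The unknown term $R$ has dropped out. In the same way,
$$K_{yy}-\frac{H''}{H'}K_y=2H'(b)\Big(B_u(-1/a)+\frac{B_u(a)}{b^2}\Big).\tag{3.6}$$
Both $G'(a)=1+a^{-2}$ and $H'(b)=1+b^{-2}$ are positive.

By (3.1), the bracket in (3.5) equals
$$\beta(v)\Big(\frac{u_-}{a^2}-\frac3{2u_+}\Big)\ \text{ if } b=v,\qquad \beta(v)\Big(u_+-\frac{3}{2u_-a^2}\Big)\ \text{ if } b=-1/v.$$
Both numbers are positive, by (3.2) and $u^{-2}\leqslant a^2\leqslant u^2$. The bracket in (3.6) equals
$$\beta(u)\Big(\frac1v-\frac{3v}{2b^2}\Big)\ \text{ if } a=u,\qquad \beta(u)\Big(\frac1{vb^2}-\frac{3v}2\Big)\ \text{ if } a=-1/u.$$
Both numbers are negative, since $v^{-2}\leqslant b^2\leqslant v^2$. Lemma 2.1 now gives $(F_t)_{xx}>0>(F_t)_{yy}$ at all four critical points, for small $t>0$. □

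### 3.4 A construction for different values

**Lemma 3.4** *Let $j\geqslant1$, and let $P\in\mathbb R[x]$ have degree $n\geqslant1$ and $n$ distinct real roots. There is $\widetilde P\in\mathbb R[x]$, of degree $n+1$ and with $n+1$ distinct real roots, such that*
$$y^j\big(\widetilde P(x)-yP(x)\big)$$
*has at least $n-1$ regular local saddle points with $y>0$.*

**Proof** The case $n=1$ is trivial, so let $n\geqslant2$. Let $a_1,\dots,a_n$ be the roots of $P$. For $q\in\mathbb R[x]$ of degree at most $n$, put
$$\rho_i(q):=\operatorname{Res}_{a_i}\frac{q'}{P^2}=\frac{1}{P'(a_i)^2}\Big(q''-\frac{P''}{P'}q'\Big)(a_i).$$
These residues sum to zero, because $q'/P^2=O(x^{-n-1})$ at infinity.

If they all vanish, then $q'/P^2=(T/P)'$ for a polynomial $T$ of degree less than $n$. The decay at infinity forces $T$ to be constant, so $q$ lies in the span of $1$ and $P$. By counting dimensions, $\rho$ maps onto the hyperplane of vectors with sum zero. Choose $q$ with $\rho(q)=(1,\dots,1,1-n)$, and add a constant so that $q(a_i)>0$ for all $i$.

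Apply Lemma 2.1 at the points $(a_i,1)$, $i<n$, to
$$F_\varepsilon:=P(x)\,y^j(1-y)+\varepsilon\, y^jq(x).$$
At the resulting critical points,
$$(F_\varepsilon)_{xx}=\varepsilon P'(a_i)^2+O(\varepsilon^2),\qquad (F_\varepsilon)_{yy}=-\varepsilon j(j+1)q(a_i)+O(\varepsilon^2).$$
Fix $\varepsilon>0$ so small that these points are regular local saddle points with $y>0$, and that $P+\varepsilon q$ still has $n$ distinct real roots. Then $\widetilde P:=P+\varepsilon q+\eta x^{n+1}$ works for all small $\eta\neq0$. □

## 4 Asymptotically sharp bounds

The first result limits the number of strict local saddle points on one level. The level curve may have arbitrary singularities and multiple components.

**Theorem 4.1** *If $\deg(f)\leqslant d$, then at most $d(2d-1)/6$ strict local saddle points of $f$ have the same value.*

**Proof** Let the common value be $0$, and suppose that there is at least one such point. Write $f=g^2\tilde f$ with $\tilde f$ squarefree. On short punctured horizontal and vertical segments through such a point, $f$ is nonzero, so $\tilde f$ has the same sign as $f$. The point is therefore a strict local saddle point of $\tilde f$ with value $0$. So we may assume that $f$ is squarefree.

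Write $f=\ell h$, where $\ell$ is the product of the irreducible factors that depend on only one variable, and let $e:=\deg(h)$. By strictness, $\ell$ does not vanish at the points being counted. They are thus singular points of $\Gamma:=\{h=0\}\subset\mathbb R^2$. The polynomial $h$ is coprime to each of $h_x$, $h_y$ and $\ell$. Put
$$w(p):=(h\cdot h_x)_p+(h\cdot h_y)_p+(h\cdot\ell)_p,\qquad S:=\{p\in\Gamma\mid w(p)>0\}.$$
By Bézout's theorem,
$$\sum_{p\in S}w(p)\leqslant 2e(e-1)+e(d-e).\tag{4.1}$$

Neither $f_x$ nor $f_y$ vanishes on $\Gamma\setminus S$. Hence this set is a finite union of disjoint open arcs, along each of which both coordinates are strictly monotone. Each end of an arc tends to a point of $S$ or to infinity. Orient each arc so that $x$ increases if $f_x>0$ and decreases if $f_x<0$.

For $p\in S$, let $D(p)$ be the number of arcs leaving $p$ minus the number entering it. A large circle meets $\Gamma$ in at most $2e$ points, so there are at most $2e$ unbounded ends. Bounded arcs cancel in the sum of the $D(p)$, and therefore
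$$\sum_{p\in S}D(p)\leqslant2e.\tag{4.2}$$

Let $p\in S$ have multiplicity $m$ on $h=0$. Then $D(p)\geqslant-2m$. Also, $w(p)\geqslant1$ if $m=1$, and $w(p)\geqslant2m(m-1)$ if $m\geqslant2$. In both cases,
$$D(p)+2w(p)\geqslant0.\tag{4.3}$$

Now let $p$ be a strict local saddle point with value $0$, and translate it to the origin. We claim that $D(p)=4$. Along each arc ending at $p$, both $|x|$ and $|y|$ increase away from $p$. So $xf_x$ and $yf_y$ have opposite signs on the arc, and the arc leaves $p$ exactly when $xf_x>0$.

In any one quadrant, follow a small circle from the horizontal axis to the vertical axis. Then $|x|$ decreases and $|y|$ increases. Thus $f$ crosses zero downwards at the arcs that leave $p$, and upwards at the arcs that enter it. By strictness, $f$ starts positive and ends negative. Each quadrant therefore contributes $1$ to $D(p)$, which proves the claim.

Since $p$ is singular, $w(p)\geqslant4$, and so $D(p)+2w(p)\geqslant12$. If there are $N$ such points, then (4.1)–(4.3) give
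$$12N\leqslant 2e+4e(e-1)+2e(d-e)=2e(d+e-1)\leqslant2d(2d-1).\qquad\square$$

The constant $1/3$ is attained, and the values can be prescribed freely.

**Theorem 4.2** *Let $d\geqslant7$, $L=\lfloor(d-3)/2\rfloor$ and $N=\lceil\frac43L(L-1)\rceil$. For any real numbers $\gamma_1,\dots,\gamma_N$, there is a polynomial $f$ of degree at most $d$ with distinct regular local saddle points $p_1,\dots,p_N$ such that $f(p_i)=\gamma_i$. In particular,*
$$\frac{(d-4)(d-6)}3\leqslant\mu(d)\leqslant\frac{d(2d-1)}6 .$$

**Proof** Fix $t>0$ so small that Proposition 3.3 applies and $\partial\Psi/\partial\sigma$ is invertible at $(t,\sigma(t))$. By (3.3), we obtain $s\geqslant N$ zero saddles. They persist as distinct regular local saddle points of $f_{t,\sigma}$ for $\sigma$ near $\sigma(t)$.

Consider the map that sends $\sigma$ to their $s$ values. By (3.4), its Jacobian at $\sigma(t)$ is $\partial\Psi/\partial\sigma$ with each row multiplied by a positive number. So its image contains a neighbourhood of $0\in\mathbb R^s$, and in particular the vector $\varepsilon(\gamma_1,\dots,\gamma_N,0,\dots,0)$ for some $\varepsilon>0$. Dividing the corresponding polynomial by $\varepsilon$ gives $f$.

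The last assertion follows from $L\geqslant(d-4)/2$ and Theorem 4.1. □

We turn to the number of values. The upper bound below uses the index count of [6], with an extra step that covers degenerate and nonisolated points.

**Theorem 4.3** *Let $d\geqslant4$.*

(i) *Every polynomial of degree at most $d$ has at most $\binom d2$ local saddle point values.*

(ii) *Some polynomial of degree at most $d$ has $\binom{d-2}2$ regular local saddle points with pairwise different values.*

**Proof** (i) We may assume that $f$ is not constant. Let $g:=\gcd(f_x,f_y)$ and $e:=\deg(g)\leqslant d-1$. Call $c\in\mathbb R$ *exceptional* if $f-c$ is not squarefree. A repeated factor of $f-c$ divides $g$, and factors belonging to different $c$ are coprime. So there are at most $e$ exceptional values.

Let $p$ be a local saddle point whose value $c$ is not exceptional. A polynomial has finitely many critical values, and the curve $f=c$ has finitely many singular points. Hence $p$ is an isolated critical point.

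On a small circle around $p$, the function $f-c$ has $2r$ zeros, one on each half-branch, and changes sign at each of them. It is nonnegative at the leftmost and rightmost points, and nonpositive at the top and bottom points. This excludes $r=0$. If $r=1$, the part of the circle where $f\geqslant c$ is a closed arc containing the leftmost and rightmost points. Its interior, where $f>c$, then contains the top or the bottom point, which is a contradiction. So $r\geqslant2$, and the index $1-r$ of $\nabla f$ at $p$ is negative.

Choose one such $p$ for each nonexceptional local saddle point value, and surround these points by disjoint small circles. Since $g$ does not vanish on the circles, the field $\nabla f/g$ has negative winding number on each of them. Its components have degree at most $k:=d-1-e$. Subtract a small regular value from this field. All zeros of the new field are nondegenerate, and each circle encloses one of index $-1$.

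Let $n_\pm$ be the numbers of zeros of index $\pm1$. Bézout's theorem gives $n_++n_-\leqslant k^2$. On a large circle, the field is a complex trigonometric polynomial of degree at most $k$, so $|n_+-n_-|\leqslant k$. Hence $n_-\leqslant\binom{k+1}2$. The total number of local saddle point values is at most
$$e+\binom{d-e}2\leqslant\binom d2.$$

(ii) Put $R_{d-1}:=x$. For $j=d-2,\dots,1$, apply Lemma 3.4 to $P=-R_{j+1}$, and put $R_j:=\widetilde P$. Then $\deg(R_j)=d-j$, and $y^j(R_j+yR_{j+1})$ has at least $d-j-2$ regular local saddle points with $y>0$. The polynomial
$$f_t:=\sum_{l=1}^{d-1}t^{l(l-1)/2}\,y^lR_l(x)$$
has degree at most $d$, and
$$t^{j(j+1)/2}f_t(x,t^{-j}y)=\sum_{l=1}^{d-1} t^{(l-j)(l-j-1)/2}\,y^lR_l=y^j(R_j+yR_{j+1})+O(t).$$
For small $t>0$, all these points persist. Those coming from different $j$ are distinct, because their $y$-coordinates have different orders $t^{-j}$. Their number is $\sum_{j=1}^{d-2}(d-j-2)=\binom{d-2}2$.

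Finally, add a small linear form to $f_t$. As a function of its two coefficients, the difference between the values at two of the points $p\ne p'$ has gradient $p-p'\neq0$. So a generic small linear form makes all the values different. □

**Remark** An algorithm that treats one value per pass, as in [13], needs at least $\binom{d-2}2$ passes on some inputs of degree at most $d$ in two variables. On other inputs, a single pass must return $d^2/3-O(d)$ regular local saddle points.

## 5 Examples

**Example 5.1** Let $P$ have degree $\lfloor d/2\rfloor$ and only simple real roots. Then
$$f(x,y)=P(x)^2-P(y)^2$$
has $\lfloor d/2\rfloor^2$ zero saddles. Together with Theorem 4.1, this gives $\mu(2)=1$ and $\mu(4)=4$.

**Example 5.2** Taking $u=1$ in Sect. 3.1 gives
$$6x^2y^2Q_1=-xy\,(6+3x-2y+2xy)(1+2x+3y+3xy).$$
The zero saddles of Lemma 3.1 are $(-4/5,\,1)$ and $(-5,\,-3/4)$.

**Example 5.3** Table 1 compares Example 5.1 with Theorems 4.1–4.3. Separable polynomials are already beaten on a single level at $d=25$.

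**Table 1** Bounds for some degrees

| $d$ | $\lfloor d/2\rfloor^2$ | $\mu(d)\geqslant$ | $\mu(d)\leqslant$ | $\nu(d)\geqslant$ | $\nu(d)\leqslant$ |
|---|---|---|---|---|---|
| 25 | 144 | 147 | 204 | 253 | 300 |
| 101 | 2500 | 3136 | 3383 | 4851 | 5050 |
| 1001 | 250000 | 331336 | 333833 | 498501 | 500500 |

## 6 Conclusions and discussions

For polynomials of degree at most $d$ in two variables, the largest number of local saddle point values is $d^2/2+O(d)$. The largest number of strict local saddle points on one level is $d^2/3+O(d)$. This gap does not occur for critical points of Morse index one, where a single level can carry the maximum $\binom d2$.

The linear terms of $\mu(d)$ and $\nu(d)$ are not determined here. Theorem 4.1 also does not cover isolated local saddle points that are not strict, such as the origin for $f=xy$.

For $x,y\in\mathbb R^n$ and $d\geqslant7$, take $f$ from Theorem 4.2 with all $\gamma_i=0$. The sum $\sum_i f(x_i,y_i)$ has at least $\big((d-4)(d-6)/3\big)^n$ local saddle points on one level that satisfy the second-order sufficient condition. We do not know the sharp leading constant for such points when $n\geqslant2$.
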